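# Safety Verification of Data-Aware Processes against All ABoxes: Decidability and a Dichotomy for SROI Ontologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data-aware process that consults an ontology can be verified against all models of one ABox, or against all ABoxes. Calvanese, Gianola, Mazzullo and Montali solved the first problem for an extension of RDFS. We address the second, for simple artifact systems whose guards test certain answers to unions of conjunctive two-way regular path queries over a read-only ABox. Under the unique name assumption, safety is decidable for SROI, the description logic of OWL 2 without number restrictions. For a fixed satisfiable ontology, ABox signature and finite set of queries, the problem is in ExpSpace, and a decidable criterion separates two cases. In the first, safety is PSpace-complete, and remains so under every *plain extension*, which adds fresh data predicates and joins them with the given queries. In the second, some plain extension is ExpSpace-complete.

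## 1 Introduction

An artifact system consists of a read-only data store, a working memory, and transitions that query the former to update the latter. The same system is run on many data sets, so its correctness should be established for all of them at once. Over relational databases, this form of parameterised verification has a well-developed theory [6,9,13].

Calvanese, Gianola, Mazzullo and Montali [10] replace the database by a description logic (DL) ontology. They point out that two parameterisations then arise: one can fix the ABox and range over its models, or range over the ABox itself. They choose the first, and obtain a PSpace bound for an extension of RDFS. The second is the one needed to certify a process before its data are known.

In this paper, we study the second parameterisation. As in ontology-based data access, the process sees the data through certain answers, and it may also test that a tuple is *not* a certain answer [1,8]. Its working memory is a fixed tuple of variables, and we make the unique name assumption. A *setting* consists of an SROI ontology, an ABox signature and a finite set of unions of conjunctive two-way regular path queries. We prove the following.

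1. Safety against all ABoxes is decidable, with the setting as part of the input. For each fixed setting it is in ExpSpace (Theorem 8).
2. Settings with a satisfiable ontology obey an effective dichotomy (Theorem 10). Informally, a setting *branches* if the data can force a choice that two copies of the data resolve differently. Without branching, all plain extensions are PSpace-complete. With branching, some plain extension is ExpSpace-complete. Branching is decidable.

Both results carry over to linear-time properties, including liveness and fairness. Number restrictions cannot be admitted, since one functional role already causes undecidability.

There are two obstacles. A negated guard needs a countermodel, and different steps of a run may need incompatible ones. A run thus depends on unboundedly many models, whereas in [10] it lives in one. A positive guard needs an ABox that entails the query and preserves all these countermodels, and there is no evident bound on its size. We translate the setting into a universal theory with a model completion, and describe countermodels by sets of types. The Ramsey property of this theory lets us compute which sets of types an ABox can enforce.

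Knowledge and action bases [1] also use certain answers, but are verified from one given ABox. The use of amalgamation and model completions in verification comes from [6,9]. Our dichotomy follows the non-uniform approach of Lutz and Wolter [19], and the absence of branching is a weakening of their disjunction property. Already a one-step process can express query containment under an ontology. Bourhis and Lutz [7] decide containment for SHI with no transitive roles in queries, building on the link with constraint satisfaction in [3].

Several tools are borrowed. Adding predicates for pieces of forbidden patterns goes back to [12,16], and infinite templates for monadic second-order properties appear in [4]. Deciding definability by Ramsey theory is due to Bodirsky, Pinsker and Tsankov [5]. It was applied to containment in [2], and we use it in the fixed-point form of [18]. The unravelling of runs is familiar from Datalog [11]. Full proofs are given in the appendix.

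## 2 Preliminaries

### 2.1 First-Order Logic Preliminaries

Let $U$ be a finite universal theory in a relational signature, and let $\mathcal K$ be the class of its finite models, including the empty one. The class has *strong amalgamation* if any two members that agree on the intersection of their domains are substructures of a common member.

In that case $\mathcal K$ has a *Fraïssé limit* $\mathfrak M$ [14]. This is a countable model of $U$ that embeds every countable model of $U$, and in which every isomorphism between finite substructures extends to an automorphism. Its theory is the model completion of $U$.

A *type* in finitely many variables is a maximal $U$-satisfiable set of literals. Types can be listed effectively, and they correspond to the orbits of $\mathrm{Aut}(\mathfrak M)$ on tuples. Quantifier elimination in $\mathfrak M$ is effective: for quantifier-free $\varphi$, the formula $\exists y\,\varphi$ is the disjunction of the restrictions of the types that satisfy $\varphi$.

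The class is *ordered* if a symbol $<$ is a strict linear order in every member. It is *Ramsey* if for all $M,M'\in\mathcal K$ there is $M''\in\mathcal K$ such that every 2-colouring of the copies of $M$ in $M''$ is constant inside some copy of $M'$.

### 2.2 Description Logics Preliminaries

SROI is SROIQ [15] without number restrictions. It has Boolean connectives, existential and universal restrictions, nominals, Self, inverse roles, the universal role, regular role inclusions, and role disjointness and (ir)reflexivity. An ontology $\mathcal O$ may contain assertions. An *ABox* is a finite set of assertions $A(a)$ and $P(a,b)$, where $A$ is a concept name and $P$ a role name. We write $\mathrm{ind}(\cdot)$ for the set of individual names that occur in an ontology or ABox.

There are countably infinitely many individual names, called *names* for short. Unless stated otherwise, distinct names denote distinct elements (UNA).

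A *query* $q(\bar x)$ is a finite disjunction of existentially quantified conjunctions of atoms $L(u,v)$. Here $u,v$ are variables, and $L$ is a regular language over roles $P,P^-$ and tests $A?$. The atom holds if some path from $u$ to $v$ spells a word of $L$. Queries include unions of conjunctive queries and are preserved by homomorphisms.

A *setting* is a triple $\mathcal D=(\mathcal O,\Sigma,\mathcal Q)$ of an SROI ontology, a finite set of concept and role names, and a finite set of queries. A $\Sigma$-ABox uses only predicates in $\Sigma$. A *ground query* is $q(\bar a)$, with $q\in\mathcal Q$ and $\bar a$ a tuple of names. A finite set $F$ of ground queries is *refutable over* $\mathcal A$ if some model of $\mathcal O$ and $\mathcal A$ falsifies all its members. Thus $\bar a$ is a certain answer to $q$ iff $\{q(\bar a)\}$ is not refutable, and $\mathcal A$ is consistent iff $\emptyset$ is refutable.

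A map on names is *admissible* if it fixes $\mathrm{ind}(\mathcal O)$ pointwise and sends no other name into $\mathrm{ind}(\mathcal O)$. It need not be injective.

**Lemma 1.** *Let $h$ be admissible and $h(\mathcal A_1)\subseteq\mathcal A_2$. If $h(F)$ is refutable over $\mathcal A_2$, then $F$ is refutable over $\mathcal A_1$.*

*Example 2.* Consider a hiring ontology with the axiom $\mathsf{Applicant}\sqsubseteq\mathsf{Internal}\sqcup\mathsf{External}$. Over $\{\mathsf{Applicant}(a)\}$, each of $\mathsf{Internal}(a)$ and $\mathsf{External}(a)$ is refutable, but the set of both is not. ◁

## 3 Model-Theoretic Properties of Settings

Fix a setting. We first express refutability as consistency. For $q(x_1,\dots,x_r)\in\mathcal Q$ and $b\in\{0,1\}$, take a fresh concept name $Z^{q,b}$ and fresh role names $Z^{q,b}_1,\dots,Z^{q,b}_r$, called *$b$-markers*. Two kinds of markers are needed only to decide branching. Let $\mathcal O^+$ extend $\mathcal O$ by the sentences
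$$\neg\exists y\,\bar x\,\Big(Z^{q,b}(y)\wedge\bigwedge_i Z^{q,b}_i(y,x_i)\wedge q(\bar x)\Big).$$
For an ABox $\mathcal B$, let $F_b(\mathcal B)$ be the set of all $q(\bar a)$ such that, for some name $d$, $\mathcal B$ contains $Z^{q,b}(d)$ and all $Z_i^{q,b}(d,a_i)$. Interpreting the markers exactly as asserted shows that

> (†) $\mathcal B$ is consistent with $\mathcal O^+$ iff $F_0(\mathcal B)\cup F_1(\mathcal B)$ is refutable over the marker-free part of $\mathcal B$.

For $\alpha=q(\bar a)$, let $\mathcal B^b_\alpha$ consist of these $r+1$ assertions, with $d$ fresh. From now on, ABoxes use only markers and predicates of the setting. The letter $B$ denotes a finite set of names containing $\mathrm{ind}(\mathcal O)$.

We translate each name $a$ into a tuple $\bar x_a$ of variables of a fixed length. A tuple $\bar z$ collects the $\bar x_o$ with $o\in\mathrm{ind}(\mathcal O)$, together with one auxiliary tuple. Suppose that quantifier-free formulas $\rho,\eta,\hat A,\hat P$ over a structure $\mathfrak M$ are given. A *solution* of $\mathcal B$ on $B\supseteq\mathrm{ind}(\mathcal B)$ is an assignment in $\mathfrak M$ that satisfies
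$$\rho(\bar z)\wedge\bigwedge_{a\in B\setminus\mathrm{ind}(\mathcal O)}\eta(\bar z,\bar x_a)\wedge\bigwedge_{A(a)\in\mathcal B}\hat A(\bar x_a)\wedge\bigwedge_{P(a,b)\in\mathcal B}\hat P(\bar x_a,\bar x_b).$$

**Theorem 3.** *From a setting one can compute a finite universal theory $U$ and formulas $\rho,\eta,\hat A,\hat P$ such that:*

1. *the finite models of $U$ form an ordered Ramsey class with strong amalgamation, with Fraïssé limit $\mathfrak M$;*
2. *for every ABox $\mathcal B$ and every $B\supseteq\mathrm{ind}(\mathcal B)$, $\mathcal B$ is consistent with $\mathcal O^+$ iff it has a solution on $B$;*
3. *$\mathfrak M\models\rho(\bar z)\to\exists\bar u\,\eta(\bar z,\bar u)$, so solutions extend to further names.*

*Proof (Sketch).* Take the product of a model with the automata of all path atoms, and contract its strongly connected components. Elements become tuples in a partial order, and path atoms become comparisons. Predicates for pieces of the forbidden patterns give amalgamation. Existential restrictions are enforced by a greatest fixpoint of types. ∎

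The *$B$-type* of a solution is the type of the values of $\bar z$ and $(\bar x_a)_{a\in B}$. Automorphisms preserve solutions, which gives the following *gluing* principle. If solutions of $\mathcal B_1$ on $B_1$ and of $\mathcal B_2$ on $B_2$ have the same $(B_1\cap B_2)$-type, then an automorphic image of the second merges with the first into a solution of $\mathcal B_1\cup\mathcal B_2$.

The *summary* $\mathrm{Sum}_B(\mathcal B)$ is the set of $B$-types of the solutions of $\mathcal B$ on $B\cup\mathrm{ind}(\mathcal B)$. For a ground query $\alpha$, let $B_\alpha$ consist of $\mathrm{ind}(\mathcal O)$ and the arguments of $\alpha$. Put $\mathrm{Ref}(\alpha)=\mathrm{Sum}_{B_\alpha}(\mathcal B^0_\alpha)$.

**Corollary 4.** *Let $\mathcal A$ be a $\Sigma$-ABox, and let $B$ contain the names in $\mathcal A$ and $F$. Then $F$ is refutable over $\mathcal A$ iff some solution of $\mathcal A$ on $B$ has its $B_\alpha$-type in $\mathrm{Ref}(\alpha)$ for all $\alpha\in F$.*

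*Proof.* Apply (†) and Theorem 3 to $\mathcal A\cup\bigcup_{\alpha\in F}\mathcal B^0_\alpha$. A solution of this union restricts to solutions of its parts. Conversely, solutions of the parts can be glued along the sets $B_\alpha$. ∎

**Theorem 5.** *Given a setting and $B$, one can compute the set $\mathsf S(B)$ of all non-empty summaries $\mathrm{Sum}_B(\mathcal A)$ of $\Sigma$-ABoxes $\mathcal A$.*

*Proof (Sketch).* For each set $\Theta$ of types, there is an infinite ABox, definable in $\mathfrak M$, into which all ABoxes that admit $\Theta$ can be mapped. By the Ramsey property, its summary is determined by finitely many definable candidate solutions. ∎

## 4 Data-Aware Processes over All ABoxes

### 4.1 Simple Artifact Systems with Certain-Answer Guards

A *condition* is a Boolean combination of equalities and atoms $\mathbf Kq(\bar t)$, where $q\in\mathcal Q$ and all terms are variables or names. A *simple artifact system* (SAS) over $\mathcal D$ is a triple $\mathcal S=(\bar x,\iota,\tau)$, where:

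- $\bar x$ is a tuple of artifact variables;
- $\iota=\bigwedge_i x_i=a_i$ is the initial state formula;
- $\tau=\exists\bar y\,\gamma(\bar x,\bar y,\bar x')$, with $\gamma$ a condition, is the transition formula.

Since $\gamma$ may contain disjunctions, this covers multiple transitions and case-defined updates.

Variables range over names. Over an ABox $\mathcal A$, the atom $\mathbf Kq(\bar a)$ holds iff $\bar a$ is a certain answer to $q$. A *run* over $\mathcal A$ is a sequence of tuples that starts in $\iota$ and follows $\tau$. Given a condition $\nu(\bar x)$, the system is *safe* w.r.t. $\nu$ if no run over any $\Sigma$-ABox consistent with $\mathcal O$ reaches $\nu$. We write $\mathrm{Safety}(\mathcal D)$ for this problem with input $(\mathcal S,\nu)$. By adding a flag variable and a final step, we may assume that $\nu$ is an equality.

*Example 6.* In Example 2, the transition
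$$\exists y\,(\mathbf K\mathsf{Applicant}(y)\wedge\neg\mathbf K\mathsf{Internal}(y)\wedge\neg\mathbf K\mathsf{External}(y)\wedge x'=y)$$
selects an applicant whose status has to be requested. It fires over $\{\mathsf{Applicant}(a)\}$, although no model satisfies its guard with $\mathbf K$ erased. ◁

### 4.2 Backward Search

Let $N$ be the set of names in $\mathcal O$, $\mathcal S$ and $\nu$. A *node* is a pair $(\bar a,\Theta)$, where $\bar a$ is a value of $\bar x$ and $\emptyset\ne\Theta\subseteq\mathrm{Sum}_{N\cup\bar a}(\emptyset)$. The set $\Theta$ records the types of the countermodels that the run maintains. Nodes are taken up to permutations of the names outside $N$, so there are finitely many.

A step from $\bar a$ to $\bar a'$ is described by a value $\bar b$ of $\bar y$ and a division of the ground queries in $\gamma(\bar a,\bar b,\bar a')$ into true ones, $\mathrm{Pos}$, and false ones, $\mathrm{Neg}$, that makes this formula true. Its *bag* is $B=N\cup\bar a\cup\bar b\cup\bar a'$. There is an *edge* from $(\bar a,\Theta)$ to $(\bar a',\Theta')$ if, for some such step and some $\Lambda\subseteq\mathrm{Sum}_B(\emptyset)$:

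- **(E1)** $\Lambda|_{N\cup\bar a}=\Theta$ and $\Lambda|_{N\cup\bar a'}=\Theta'$;
- **(E2)** for every $\alpha\in\mathrm{Pos}$, some $\Xi\in\mathsf S(B_\alpha)$ contains $\Lambda|_{B_\alpha}$ and is disjoint from $\mathrm{Ref}(\alpha)$;
- **(E3)** for every $\alpha\in\mathrm{Neg}$, the set $\Lambda|_{B_\alpha}$ meets $\mathrm{Ref}(\alpha)$.

Here $\Lambda|_{B'}$ is the set of restrictions to $B'$ of the types in $\Lambda$.

**Algorithm 1 (backward search).**

1. Compute the tables $\mathsf S(B_\alpha)$ and $\mathrm{Ref}(\alpha)$, up to renaming.
2. Let $R$ be the set of nodes that satisfy $\nu$.
3. Add predecessors of nodes in $R$ until $R$ is stable.
4. Return *unsafe* if some node in $R$ satisfies $\iota$, and *safe* otherwise.

**Theorem 7.** *$\mathcal S$ is unsafe w.r.t. $\nu$ iff some path leads from a node satisfying $\iota$ to a node satisfying $\nu$.*

*Proof (Sketch).* Unravel the run so that a discarded name never returns, and give each positive guard a private copy of the ABox. Countermodels can then be assembled bag by bag, by gluing. ∎

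**Theorem 8.** *Given a setting $\mathcal D$, an SAS over $\mathcal D$ and a condition $\nu$, safety is decidable. For every fixed $\mathcal D$, $\mathrm{Safety}(\mathcal D)$ is in ExpSpace.*

*Proof.* Algorithm 1 is effective by Theorems 3 and 5, and correct by Theorem 7. For fixed $\mathcal D$, the tables are constant. A $B$-type has size polynomial in $|B|$, and its membership in $\mathrm{Sum}_B(\emptyset)$ can be checked in polynomial time. Nodes and sets $\Lambda$ therefore have exponential size. Guess a path one edge at a time and apply Savitch's theorem. ∎

### 4.3 A Dichotomy for Settings

**Definition 9.** A setting *branches* if there are a $\Sigma$-ABox $\mathcal A$ and finite sets $F_0,F_1$ of ground queries such that:

- $F_0\cup F_1$ is not refutable over $\mathcal A$;
- $F_0\cup F_1'$ is refutable over $\mathcal A\cup\mathcal A'$.

The prime replaces each name $a\notin\mathrm{ind}(\mathcal O)$ by a fresh name $a'$.

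A *plain extension* of $\mathcal D$ is a setting $(\mathcal O,\Sigma\cup\Sigma_1,\mathcal Q\cup\mathcal Q_1)$ of the following form. The predicates in $\Sigma_1$ do not occur in $\mathcal D$. Each query in $\mathcal Q_1$ is a finite disjunction of formulas $\exists\bar y\,\varphi$, where $\varphi$ is a conjunction of $\Sigma_1$-atoms and queries from $\mathcal Q$, and every variable in $\bar y$ occurs in a $\Sigma_1$-atom of $\varphi$. Such an extension adds ordinary data tables, about which the ontology says nothing.

**Theorem 10.** *Let $\mathcal D$ be a setting with a satisfiable ontology.*

1. *If $\mathcal D$ does not branch, then safety is PSpace-complete for $\mathcal D$ and for each of its plain extensions.*
2. *If $\mathcal D$ branches, then safety is ExpSpace-complete for some plain extension of $\mathcal D$.*
3. *It is decidable, given $\mathcal D$, whether it branches.*

*Proof (Sketch).* Without branching, a constant number of countermodels serves all negated guards of a run. With branching, each copy of the witnessing ABox is a Boolean cell. The value combinations that remain possible for $n$ cells then serve as a memory of size $2^n$. Finally, branching amounts to the inconsistency of one of finitely many definable ABoxes. ∎

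**Corollary 11.** *For every satisfiable SROI ontology $\mathcal O$, either safety is PSpace-complete for all settings with ontology $\mathcal O$, or it is ExpSpace-complete for one of them.*

If every consistent ABox has a universal model, that model falsifies all refutable queries at once, and no setting branches. Hence TBoxes in the RDFS extension of [10], in DL-Lite$_R$ and in $\mathcal{EL}$ fall under the first case. So does $\{o\}\sqsubseteq A_0\sqcup A_1$, whose only choice is shared by both copies in Definition 9. In contrast, the ontology of Example 2 falls under the second case.

**Corollary 12.** *Theorems 8 and 10 also hold for the following problem: given an SAS and an LTL formula whose propositions are conditions on $\bar x$, do all infinite runs over all consistent $\Sigma$-ABoxes satisfy the formula?*

*Remark 13.* Functionality destroys decidability, as it does for databases [13]. Under the single axiom $\top\sqsubseteq{\le}1\,P$, a consistent $\{P\}$-ABox is a partial function $f$, which is read by $\mathbf KP(x,y)$. A process can walk from a name $0$ and store its end point $t$. If $\ell$ is least with $f^\ell(0)=t$, then $0,f(0),\dots,f^\ell(0)$ are distinct and can serve as counter values. Increment applies $f$ to a value other than $t$. Decrement finds the predecessor by incrementing from $0$, and the zero test is an equality. Thus halting of two-counter machines reduces to unsafety. ◁

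## 5 Conclusions

Simple artifact systems can be verified against all ABoxes for the whole of SROI, with path queries under the certain-answer semantics. Up to plain extensions, the complexity depends on one decidable property: whether copies of the data can resolve a disjunction independently.

We have not determined the exact complexity when the setting is part of the input, nor classified individual branching settings without passing to extensions. The computation in Theorem 5 is expensive, although it is independent of the process. Making it practical is a natural next step.

## A Appendix

### Proofs for Section 2

We use the following *duplication* construction. Let $\mathcal I$ be a model of $\mathcal O$ without UNA, in which the names in $\mathrm{ind}(\mathcal O)$ denote distinct elements that no other name denotes. For each other name $a$, add a new element that $a$ now denotes. Let $\pi$ send this element to $a^{\mathcal I}$ and fix the old elements. Interpret all concept and role names by their preimages under $\pi$, and call the result $\mathcal J$.

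The map $\pi$ is onto, and the element denoted by a nominal has only one preimage. By induction, $C^{\mathcal J}=\pi^{-1}(C^{\mathcal I})$ for every concept $C$ in $\mathcal O$. Role axioms are universal sentences without equality, so they are preserved too. Thus $\mathcal J$ is a model of $\mathcal O$ with UNA, it satisfies the same ABox assertions as $\mathcal I$, and $\pi$ is a homomorphism.

**Proof of Lemma 1.** Take a model of $\mathcal O$ and $\mathcal A_2$ that falsifies $h(F)$. Reinterpret each name $a$ as $h(a)$ and apply duplication. The result satisfies $\mathcal A_1$. It falsifies $F$, because $\pi$ preserves queries. ∎

### Proofs for Section 3

A structure is *irreducible* if any two distinct elements occur together in a tuple of some relation. A *homomorphism-embedding* is a homomorphism that is an embedding on each irreducible substructure. We use two published results. The first is [16, Theorem 2.1], applied to the class of all finite ordered structures, which is Ramsey by the Nešetřil–Rödl theorem.

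**Fact A.** *Let $\mathcal K$ be an ordered class with strong amalgamation, closed under substructures. Suppose that for every finite ordered structure $C_0$ there is $n$ such that a finite structure $C$ has a homomorphism-embedding into a member of $\mathcal K$ whenever:*

- *(a) $C$ has a homomorphism-embedding into $C_0$;*
- *(b) all irreducible substructures of $C$ are in $\mathcal K$;*
- *(c) every substructure of $C$ with at most $n$ elements has a homomorphism-embedding into a member of $\mathcal K$.*

*Then $\mathcal K$ is Ramsey.*

**Fact B** ([17], and [5] for the parameters). *Let $\mathfrak M$ be the Fraïssé limit of an ordered Ramsey class, and let $\bar p$ be a finite tuple in it. Every continuous action of $\mathrm{Aut}(\mathfrak M,\bar p)$ on a non-empty compact Hausdorff space has a fixed point.*

#### Proof of Theorem 3

**Step 1: normal form.** A *requirement* is a sentence $\forall x\exists y\,\psi$, where $\psi$ is built by $\wedge$ and $\vee$ from concept atoms, role atoms and equalities, and may contain constants. A *denial* is the negation of an existentially closed conjunction of path atoms, without constants. Let $\mathsf{New}$ be a fresh concept name.

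We construct a finite set $\mathcal O^*$ of requirements and connected denials, with constants $\mathrm{ind}(\mathcal O)\cup\{c\}$, where $c$ is not a name. It entails $\exists y\,\mathsf{New}(y)$, and for $B\supseteq\mathrm{ind}(\mathcal B)$:

> (1) $\mathcal B$ is consistent with $\mathcal O^+$ iff $\mathcal O^*\cup\mathcal B\cup\{\mathsf{New}(a):a\in B\setminus\mathrm{ind}(\mathcal O)\}$ has a model without UNA.

First add $\exists y\,\mathsf{New}(y)$, the axioms $\mathsf{New}\sqsubseteq\neg\{o\}$ for $o\in\mathrm{ind}(\mathcal O)$, and $\{o\}\sqsubseteq\neg\{o'\}$ for distinct $o,o'\in\mathrm{ind}(\mathcal O)$. We may now drop UNA: interpret the names outside $B$ in $\mathsf{New}$ and apply duplication, which preserves denials.

For each role $R$, the set $L_R$ of role words that imply $R$ by the role inclusions is effectively regular [15]. Delete the role inclusions and substitute $L_R$ for $R$ in the denials of $\mathcal O^+$, splitting disjunctions into separate denials. Role disjointness, asymmetry and irreflexivity become denials over the $L_R$. Reflexivity becomes the requirement $R(x,x)$. Using nominals, write all remaining axioms as $\top\sqsubseteq C$, with $C$ in negation normal form.

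Close the set of subconcepts under negation $\sim$ in negation normal form. Introduce a concept name $A_C$ for each member $C$, with $A_C=C$ for concept names. Require $A_C(x)\vee A_{\sim C}(x)$ and deny $A_C(x)\wedge A_{\sim C}(x)$. Require $A_C(x)$ for each axiom $\top\sqsubseteq C$, and require $A_{\{o\}}(o)$ for each nominal. Further, require $A_{\sim C}(x)\vee\varphi_C$ in these cases:

| $C$ | $\varphi_C$ |
|---|---|
| $D\sqcap D'$ | $A_D(x)\wedge A_{D'}(x)$ |
| $D\sqcup D'$ | $A_D(x)\vee A_{D'}(x)$ |
| $\exists R.D$ | $R(x,y)\wedge A_D(y)$ |
| $\exists R.\mathsf{Self}$ | $R(x,x)$ |
| $\{o\}$ | $x=o$ |

Deny each of
$$A_\bot(x),\qquad A_{\forall R.D}(x)\wedge L_R(x,y)\wedge A_{\sim D}(y),\qquad A_{\neg\exists R.\mathsf{Self}}(x)\wedge L_R(x,x).$$
Atoms of the universal role are read as true and omitted.

A model of the original axioms satisfies the new ones when $A_C$ is interpreted as $C$. Conversely, in a model of the new ones, reinterpret each role $R$ as $L_R$. The role axioms and the denials of $\mathcal O^+$ then hold, and $A_C\subseteq C$ by induction on $C$. So the original axioms hold.

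Finally, take a fresh role $W$ and require $W(x,c)$. Add to each denial a new variable $v$, with atoms $W(x,v)$ for all its variables $x$. Given the requirement, each denial keeps its meaning, and it is now connected. This proves (1).

**Step 2: the theory $U$.** Make the variable sets of the denials disjoint. For each atom $e$ of a denial, take an automaton with one initial state $i_e$ and one final state $f_e$, allowing $\varepsilon$-transitions. Let $S$ be the disjoint union of the state sets.

Let $X$ be the variable set of a denial, and let $Y\subseteq X$. Write $\partial Y$ for the set of atoms with exactly one end in $Y$. The signature of $U$ has:

- binary symbols $\preceq$ and $<$;
- a symbol $V$ with arguments indexed by $S$;
- for each $\emptyset\ne Y\subsetneq X$, a symbol $H_Y$ with arguments indexed by $\partial Y$, which is non-empty by connectedness.

We read $H_\emptyset$ as true and $H_X$ as false. In $H_Y(\bar w)$, components outside $\partial Y$ are ignored. Write $\bar w\preceq_Y\bar t$ if $w_e\preceq t_e$ for all atoms $e$ leaving $Y$, and $t_e\preceq w_e$ for all atoms entering $Y$. The axioms of $U$ are:

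- **(U1)** $\preceq$ is a partial order, and $<$ is a strict linear order extending its strict part.
- **(U2)** If $V(\bar u)$, and $u_{i_e}\preceq u_{f_e}$ for all atoms $e$ from $x$ to $x$, then $H_{\{x\}}(\bar w)$. Here $w_e=u_{i_e}$ if $e$ leaves $x$, and $w_e=u_{f_e}$ if $e$ enters $x$.
- **(U3)** $H_Y(\bar w)\wedge\bar w\preceq_Y\bar t\to H_Y(\bar t)$.
- **(U4)** $H_Y(\bar t)\wedge H_{Y'}(\bar t)\to H_{Y\cup Y'}(\bar t)$, for disjoint $Y,Y'\subseteq X$.

A *match* of $Y$ is a family $(\bar u^x)_{x\in Y}$ of tuples in $V$ with $u^x_{i_e}\preceq u^y_{f_e}$ for every atom $e$ from $x\in Y$ to $y\in Y$.

*Claim.* A partial order with a relation $V$ expands to a model of $U$ iff no denial's variable set $X$ has a match.

Given a match of $X$, put $t_e=u^x_{i_e}$ for each atom $e$ starting at $x$. Then (U2) and (U3) give all $H_{\{x\}}(\bar t)$, and (U4) gives $H_X$, a contradiction. Conversely, suppose that no $X$ has a match. Let $<$ be any linear extension. Let $H_Y(\bar t)$ hold iff $Y$ has a match whose boundary values $\bar w$, defined as in (U2), satisfy $\bar w\preceq_Y\bar t$. Then (U2) is immediate, and (U3) and (U4) follow by transitivity. This proves the claim.

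**Step 3: strong amalgamation.** Let finite models $M_1,M_2$ of $U$ agree on their intersection $M_0$. On their union, let $\preceq$ be the transitive closure of the two orders. This is the usual amalgam of partial orders. It induces the given order on each $M_i$, and

> (∗) between an element of $M_1$ and a comparable element of $M_2$ there lies an element of $M_0$, possibly one of the two.

Let $<$ be a linear order extending both given linear orders. It extends the strict part of $\preceq$. Let $V$ be the union of the two relations.

A *splitting* of $Y$ at $\bar t$ consists of a partition $Y=Y_1\uplus Y_2$, with possibly empty parts, and a tuple $\bar w$ indexed by $\partial Y_1\cup\partial Y_2$, such that $M_i\models H_{Y_i}(\bar w)$ for $i=1,2$ and $\bar w\preceq_Y\bar t$. Declare $H_Y(\bar t)$ true iff a splitting exists.

Suppose that a splitting exists and $\bar t$ lies in $M_1$. Let $e\in\partial Y_2$. If $e$ joins $Y_1$ and $Y_2$, then $w_e\in M_0$. Otherwise $e\in\partial Y$, and by (∗) we can replace $w_e$ by an element of $M_0$ between $w_e$ and $t_e$. By (U3), $H_{Y_2}(\bar w)$ still holds in $M_2$. It now holds in $M_0$, and hence in $M_1$. Then (U4) and (U3) give $M_1\models H_Y(\bar t)$. The same argument applies to $M_2$. Since every fact of $M_i$ has a trivial splitting, both $M_i$ are substructures of the amalgam. Taking $Y=X$ shows that $X$ has no splitting.

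Axiom (U2) holds because each tuple of $V$ lies in one $M_i$, and (U3) holds by transitivity. For (U4), take splittings $(Y_1,Y_2,\bar w)$ of $Y$ and $(Y_1',Y_2',\bar w')$ of $Y'$ at $\bar t$. The indices shared by $\bar w$ and $\bar w'$ are the atoms joining $Y$ and $Y'$. For such an atom $e$, say from $Y_i$ to $Y'_j$, we have $w_e\preceq t_e\preceq w'_e$. If $i=j$, replace $w'_e$ by $w_e$. Otherwise replace both by an element of $M_0$ between them. By (U3), the four facts of the splittings remain true.

The two tuples now agree, and their components in $\partial(Y\cup Y')$ are unchanged. Applying (U4) inside each $M_i$ gives a splitting of $Y\cup Y'$ with parts $Y_i\cup Y_i'$. Hence the amalgam is a model of $U$.

**Step 4: the Ramsey property.** We apply Fact A. Let $C_0$ have $k$ elements, and let $C$ satisfy (a)–(c), with $n$ chosen below. Close $C$ under transitivity of $\preceq$ and under (U2)–(U4), treating $H_X$ as a derivable fact.

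By (b), $\preceq$ is reflexive in $C$, and $a\preceq b$ with $a\ne b$ implies $a<b$. By (a), $<$ is acyclic, and its paths have at most $k$ elements. So the closure of $\preceq$ is a partial order, and each of its facts is derivable within $k$ elements. Any linear extension of $<$ satisfies (U1).

Consecutive uses of (U3) can be merged. A derivable fact $H_Y(\bar t)$ therefore has a derivation with at most $|Y|$ uses of (U2), fewer than $|Y|$ of (U4), and at most $2|Y|$ of (U3). Hence there is $n$, depending only on $k$ and $U$, such that every derivable fact is derivable in a substructure $C'$ with at most $n$ elements.

By (c), $C'$ has a homomorphism-embedding $f$ into a model of $U$, in which the image of the fact must hold. So $H_X$ is not derivable. Suppose next that the arguments of a derived fact lie in an irreducible substructure of $C$. By (b) they are linearly ordered, so they induce an irreducible substructure of $C'$. As $f$ is an embedding on it, the fact already holds in $C$.

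Thus the closure, with a linear extension of $<$, is a model of $U$, and the identity is a homomorphism-embedding of $C$ into it. This proves Point 1.

**Step 5: the translation.** For $S$-tuples $\bar u,\bar v$, define the following conjunctions over automaton transitions:
$$\hat A(\bar u)=\bigwedge_{s\xrightarrow{A?}t}u_s\preceq u_t,\qquad \hat P(\bar u,\bar v)=\bigwedge_{s\xrightarrow{P}t}u_s\preceq v_t\ \wedge\bigwedge_{s\xrightarrow{P^-}t}v_s\preceq u_t.$$
Let $\bar z$ consist of the tuples $\bar x_o$ for $o\in\mathrm{ind}(\mathcal O)\cup\{c\}$. Translate the matrix $\psi$ of each requirement into $\hat\psi(\bar z,\bar u,\bar v)$, reading equality componentwise. Put
$$\delta_0(\bar z,\bar u)=V(\bar u)\wedge\bigwedge_{s\xrightarrow{\varepsilon}t}u_s\preceq u_t,$$
$$\delta_{j+1}(\bar z,\bar u)=\delta_j(\bar z,\bar u)\wedge\bigwedge_\psi\exists\bar v\,\big(\delta_j(\bar z,\bar v)\wedge\hat\psi(\bar z,\bar u,\bar v)\big).$$
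In $\mathfrak M$, these formulas define a decreasing sequence of finite unions of orbits. It stabilises at a computable quantifier-free formula $\delta$. Let $\rho$ be the conjunction of $\delta(\bar z,\bar x_o)$ over $o\in\mathrm{ind}(\mathcal O)\cup\{c\}$. Let $\eta=\delta\wedge\widehat{\mathsf{New}}$.

Fix a value of $\bar z$ that satisfies $\rho$. Let $\mathcal G$ be the interpretation whose domain is defined by $\delta$, whose predicates are defined by $\hat A$ and $\hat P$, and whose constants are given by $\bar z$. It satisfies the requirements, because $\delta$ is a fixpoint. If an atom $e$ holds of $(\bar u,\bar v)$ in $\mathcal G$, then following an accepting run gives $u_{i_e}\preceq v_{f_e}$. A violated denial would thus give a match in $\mathfrak M$, contrary to the Claim. So $\mathcal G\models\mathcal O^*$. This proves Point 3. By (1), it also shows that an ABox with a solution is consistent.

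Conversely, let $\mathcal J$ be a model as in (1). We may take it countable, since a denial is equivalent to a set of first-order sentences. Form a graph on $\Delta^{\mathcal J}\times S$, with an edge from $(d,s)$ to $(d',t)$ whenever the label of some transition from $s$ to $t$ holds of $(d,d')$. Order its strongly connected components $[d,s]$ by reachability. Put $g(d)=([d,s])_{s\in S}$, and let $V$ be the image of $g$.

An atom $e$ holds of $(d,d')$ in $\mathcal J$ iff $[d,i_e]\preceq[d',f_e]$. So no denial has a match. By the Claim, this structure expands to a countable model of $U$, which we embed into $\mathfrak M$. Assign $g(o^{\mathcal J})$ to $\bar x_o$. By construction, $g$ sends true atoms to true translated atoms. As requirements are positive, every $g(d)$ satisfies every $\delta_j$, by induction on $j$. Hence $g$ gives a solution, which proves Point 2. ∎

#### Proof of Theorem 5

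Composing solutions with a map on names gives:

> (2) If an admissible map fixes $B$ pointwise and sends $\mathcal B_1$ into $\mathcal B_2$, then $\mathrm{Sum}_B(\mathcal B_2)\subseteq\mathrm{Sum}_B(\mathcal B_1)$.

A *definable ABox* $\mathcal P$ is a possibly infinite set of assertions over $B\uplus E$, where the elements of $E\subseteq\mathfrak M^\ell$ are regarded as fresh names. The set $E$ must be defined by a formula with parameters $\bar p$. So must the set of assertions for each predicate, for each way of fixing some of its arguments in $B$.

Let $\mathrm{Sum}_B(\mathcal P)$ be the intersection of the summaries of the finite subsets of $\mathcal P$. There are finitely many $B$-types, so this intersection is attained by a finite subset. Property (2) also holds with $\mathcal P$ in place of $\mathcal B_2$.

**Lemma 14.** *$\mathrm{Sum}_B(\mathcal P)$ is computable from the defining formulas and the type of $\bar p$.*

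*Proof.* Fix a $B$-type $\theta$. Let $\Omega$ be the set of all variables in $\bar z$ and in the $\bar x_a$ with $a\in B\cup E$. A *presolution* interprets on $\Omega$ the symbols of $U$ and a binary symbol $\approx$, so that:

- $\approx$ is a congruence, and the quotient is a model of $U$;
- assigning each variable its class satisfies $\theta$ and all conjuncts in the definition of a solution of $\mathcal P$.

Each instance of these conditions involves finitely many facts on $\Omega$. So the presolutions form a closed subset of a product of two-element spaces, and this set is compact.

A presolution exists iff $\theta\in\mathrm{Sum}_B(\mathcal P)$. Indeed, the quotient of a presolution embeds into $\mathfrak M$, which gives solutions of type $\theta$ for all finite subsets of $\mathcal P$. Conversely, if $\theta\in\mathrm{Sum}_B(\mathcal P)$, any finitely many conditions are met by pulling back the relations of $\mathfrak M$ along a solution. Compactness then gives a presolution.

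The group $\mathrm{Aut}(\mathfrak M,\bar p)$ permutes $E$ and preserves $\mathcal P$. It therefore permutes $\Omega$, fixing $\bar z$ and the variables of names in $B$. Point stabilisers are open, so the induced action on presolutions is continuous. By Fact B, if a presolution exists, then an invariant one exists.

The relations of an invariant presolution are unions of orbits. So they are given by quantifier-free formulas over $\bar p$, and we can list the finitely many candidates. For each candidate, being a presolution is a first-order statement about $\bar p$ in $\mathfrak M$. We decide it by quantifier elimination. ∎

Now let $\Theta=\{\theta_1,\dots,\theta_m\}$ be a non-empty subset of $\mathrm{Sum}_B(\emptyset)$. Choose realisations $g_1,\dots,g_m$ of these types, with any joint type, and use them as parameters. Put
$$E=\prod_{i=1}^m\{\bar u:\mathfrak M\models\eta(g_i(\bar z),\bar u)\}.$$
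Let $\pi_i$ agree with $g_i$ on $\bar z$ and $B$, and be the $i$-th projection on $E$. Let $\mathcal P_\Theta$ consist of the $\Sigma$-assertions over $B\uplus E$ whose translations hold under every $\pi_i$. This ABox is definable, and the $\pi_i$ witness $\Theta\subseteq\mathrm{Sum}_B(\mathcal P_\Theta)$.

Suppose that $\Theta=\mathrm{Sum}_B(\mathcal A)$ for a $\Sigma$-ABox $\mathcal A$. By gluing, each $g_i$ extends to a solution of $\mathcal A$. Sending each name $a\notin B$ of $\mathcal A$ to $(g_i(\bar x_a))_i\in E$ maps $\mathcal A$ into $\mathcal P_\Theta$. By (2), $\mathrm{Sum}_B(\mathcal P_\Theta)=\Theta$. Conversely, if this equality holds, then some finite subset of $\mathcal P_\Theta$ has summary $\Theta$.

So $\Theta\in\mathsf S(B)$ iff $\mathrm{Sum}_B(\mathcal P_\Theta)=\Theta$, which Lemma 14 decides. ∎

### Proofs for Section 4

#### Proof of Theorem 7

Call a sequence of steps with states $\bar a^j$ and bags $B_j$ *fresh* if, for each $j$, no name in $B_j\setminus(N\cup\bar a^j)$ occurs in an earlier bag.

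*From a path to a run.* Choose representatives along the path so that its steps are fresh. Let $\Lambda_j$ witness the $j$-th edge. For each $j$ and each $\alpha\in\mathrm{Pos}_j$, take a $\Sigma$-ABox $\mathcal A_{j,\alpha}$ whose summary on $B_\alpha$ is the set $\Xi$ of (E2). Rename its names outside $B_\alpha$ so that they occur nowhere else. Let $\mathcal A$ be the union of these ABoxes. By Corollary 4, each $\alpha\in\mathrm{Pos}_j$ is certain over $\mathcal A_{j,\alpha}$, and hence over $\mathcal A$.

By (E1), any $\theta\in\Lambda_j$ extends in both directions to a sequence of types $\theta_i\in\Lambda_i$ in which $\theta_{i-1}$ and $\theta_i$ agree on $N\cup\bar a^i$. By freshness, realisations of these types can be glued from left to right. By (E2), solutions of all the ABoxes $\mathcal A_{i,\alpha}$ can then be glued in. The result is a solution of $\mathcal A$ with $B_j$-type $\theta$.

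So $\mathcal A$ is consistent. For a path without edges, this follows from $\Theta\neq\emptyset$. By (E3) and Corollary 4, no $\alpha\in\mathrm{Neg}_j$ is certain over $\mathcal A$. Hence the steps form a run over $\mathcal A$ that reaches $\nu$.

*From a run to a path.* Take a run to $\nu$ over a consistent $\Sigma$-ABox $\mathcal A$. At each step, introduce a new name for each name of the bag that is neither in $N$ nor in the current state. This gives a fresh sequence of steps, with states $\bar a^j$ and bags $B_j$. It also gives an admissible map $h$ that fixes $N$ and maps each $B_j$ bijectively onto the original bag. Put a ground query $\alpha$ of step $j$ into $\mathrm{Pos}_j$ if $h(\alpha)$ is certain over $\mathcal A$, and into $\mathrm{Neg}_j$ otherwise.

For $\alpha\in\mathrm{Pos}_j$, let $\mathcal A_{j,\alpha}$ be a copy of $\mathcal A$ in which $h(a)$ is renamed to $a$ for $a\in B_\alpha$, and all other names are new. Then $\alpha$ is certain over this copy. Let $\mathcal A^*$ be the union of the copies. The map $h$ extends to an admissible map that sends $\mathcal A^*$ into $\mathcal A$. By Lemma 1, $\mathcal A^*$ is consistent, and each member of each $\mathrm{Neg}_j$ is refutable over it.

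Put $\Lambda_j=\mathrm{Sum}_{B_j}(\mathcal A^*)$ and $\Theta_j=\mathrm{Sum}_{N\cup\bar a^j}(\mathcal A^*)$. Then (E1) holds, since solutions extend to further names. By Corollary 4, (E2) holds with $\Xi=\mathrm{Sum}_{B_\alpha}(\mathcal A_{j,\alpha})$, and (E3) holds too. ∎

#### Proof of Theorem 10, Point 1

Call the members of $\mathrm{Sum}_{\mathrm{ind}(\mathcal O)}(\emptyset)$ *global types*, and let $\kappa$ be their number.

**Lemma 15.** *Suppose that $\mathcal D$ does not branch. Let $\mathcal A$ be a consistent $\Sigma$-ABox, and let each member of a finite set $F$ be refutable over $\mathcal A$. Then $F$ is a union of $\kappa$ sets that are refutable over $\mathcal A$.*

*Proof.* For each member of $F$, choose a solution as in Corollary 4. Group the members by the global type of this solution. We show that each group $\{\alpha_1,\dots,\alpha_m\}$ is refutable.

Make $m$ copies of $\mathcal A$ and $F$ that share only $\mathrm{ind}(\mathcal O)$, indicated by superscripts. Put $\mathcal C=\mathcal A^1\cup\dots\cup\mathcal A^m$ and
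$$G_j=\{\alpha_1^1,\dots,\alpha_j^1,\ \alpha_{j+1}^{j+1},\dots,\alpha_m^m\}.$$
Gluing the chosen solutions along their common global type shows that $G_1$ is refutable over $\mathcal C$.

Assume that $G_j$ is refutable over $\mathcal C$, where $j<m$. Put
$$F_0=\{\alpha_1^1,\dots,\alpha_j^1,\ \alpha_{j+2}^{j+2},\dots,\alpha_m^m\},\qquad F_1=\{\alpha_{j+1}^1\}.$$
Consider the admissible map that fixes unprimed names and sends every primed copy onto copy $j+1$. It sends $\mathcal C\cup\mathcal C'$ into $\mathcal C$, and $F_0\cup F_1'$ onto $G_j$. By Lemma 1, $F_0\cup F_1'$ is refutable over $\mathcal C\cup\mathcal C'$. Since $\mathcal D$ does not branch, $F_0\cup F_1=G_{j+1}$ is refutable over $\mathcal C$.

By induction, $G_m$ is refutable over $\mathcal C$, and hence over $\mathcal A^1$. ∎

In the second half of the proof of Theorem 7, apply Lemma 15 to $\mathcal A^*$ and $\bigcup_j\mathrm{Neg}_j$. Corollary 4 gives $\kappa$ solutions, defined on all bags, that together refute all these queries. Let $\Lambda_j$ and $\Theta_j$ consist of the types of these solutions only. Conditions (E1)–(E3) still hold. The search can thus be restricted to sets of at most $\kappa$ types, which have polynomial size. So $\mathrm{Safety}(\mathcal D)$ is in PSpace.

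For hardness, variables that hold one of two names simulate a polynomial-space Turing machine over the empty ABox, using equalities only.

It remains to show that a plain extension of $\mathcal D$ does not branch. Let $\mathcal A,F_0,F_1$ belong to the extension, and let a model $\mathcal I$ of $\mathcal O$ and $\mathcal A\cup\mathcal A'$ falsify $F_0\cup F_1'$. Let $B$ consist of the names in $\mathcal O,\mathcal A,F_0,F_1$. Among the ground $\mathcal Q$-queries $\alpha$ over $B$, let $G_0$ contain those with $\mathcal I\not\models\alpha$, and $G_1$ those with $\mathcal I\not\models\alpha'$.

Since $\mathcal D$ does not branch, some model $\mathcal J$ of $\mathcal O$ and the $\Sigma$-part of $\mathcal A$ falsifies $G_0\cup G_1$. Interpret $\Sigma_1$ in $\mathcal J$ exactly as asserted in $\mathcal A$. Suppose that some $\beta\in F_0\cup F_1$ holds in $\mathcal J$. By the form of plain extensions, this is witnessed by assertions of $\mathcal A$ and by ground $\mathcal Q$-queries over $B$ outside $G_0\cup G_1$. These witnesses and their primed copies hold in $\mathcal I$. So both $\beta$ and $\beta'$ hold in $\mathcal I$, a contradiction. Hence $\mathcal J$ falsifies $F_0\cup F_1$. ∎

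#### Proof of Theorem 10, Point 2

The upper bound is Theorem 8. For the lower bound, let $\mathcal A,F_0,F_1$ witness branching, and let $a_1,\dots,a_r$ be the names in them. Take fresh roles $W_1,\dots,W_r$, $R_b$ and $C_{j,b}$, for $b\in\{0,1\}$ and $j\in\{1,2,3\}$. Define
$$p_b(v)=\bigvee_{q(a_{i_1},\dots,a_{i_k})\in F_b}\exists\bar y\,\Big(\bigwedge_l W_{i_l}(v,y_l)\wedge q(\bar y)\Big),$$
$$\mathsf{Cell}(v)=p_0(v)\vee p_1(v),$$
$$\mathsf{Blocked}(e)=\bigvee_b\exists v\,\big(R_b(e,v)\wedge p_b(v)\big)\ \vee\ \exists d\bigwedge_{j=1}^3\bigvee_b\exists v\,\big(C_{j,b}(d,v)\wedge p_b(v)\big).$$
Add the fresh roles to $\Sigma$. Add $\mathsf{Cell}$, $\mathsf{Blocked}$ and the atomic queries for the fresh roles to $\mathcal Q$. After distributing the disjunctions, this is a plain extension.

**Memory operations.** A *cell* is a name $v$ chosen under the guard $\mathbf K\mathsf{Cell}(v)$. A *block* is a tuple $\bar v$ of $m$ cells. For $w\in\{0,1\}^m$, define three operations.

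- *Ban* the triple $(u_1,b_1),(u_2,b_2),(u_3,b_3)$: test $\exists d\bigwedge_j\mathbf KC_{j,b_j}(d,u_j)$. A single pair is banned by repeating it three times.
- *Write* $w$ on $\bar v$: test $\exists e\,\big(\bigwedge_i\mathbf KR_{1-w_i}(e,v_i)\wedge\neg\mathbf K\mathsf{Blocked}(e)\big)$.
- *Forbid* $w$ on $\bar v$: choose cells $t_0,\dots,t_m$. Ban $(t_0,0)$, ban $(t_m,1)$, and for $1\le i\le m$ ban the triple $(t_{i-1},1),(v_i,w_i),(t_i,0)$.

*Claim 1. No run, over any ABox, both writes and forbids the same word on the same block.*

Otherwise, take a model that falsifies $\mathsf{Blocked}(e)$ for the witness $e$ of the write. In this model, every cell satisfies $p_0$ or $p_1$. Each $v_i$ fails $p_{1-w_i}$, and so satisfies $p_{w_i}$. No banned triple has all three $p_{b_j}(u_j)$ true. Therefore $p_1(t_0)$ holds, and by induction $p_1(t_i)$ holds for all $i$. This contradicts the ban on $(t_m,1)$.

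*Claim 2. Consider a non-empty finite sequence of block choices, writes and forbids. Suppose that each block is written at least once, and that no word is both written and forbidden on one block. Then the sequence can be executed over some consistent ABox.*

Use distinct fresh names for all cells and all witnesses $d,e$. Assert exactly the atoms $R_b$ and $C_{j,b}$ that are tested. For each cell $v$, add a copy $\mathcal A^v$ of $\mathcal A$ with fresh names outside $\mathrm{ind}(\mathcal O)$, together with the assertions $W_i(v,a_i^v)$. Then $\mathsf{Cell}(v)$ is certain, because $F_0\cup F_1$ is not refutable over $\mathcal A$.

Fix a write of $w$ on $\bar v$, with witness $e$. Assign a bit $\mathrm{val}(v)$ to every cell as follows. The block $\bar v$ gets $w$, and every other block gets some word written on it. The cell $t_i$ of a forbid operation gets $1$ iff the first $i$ bits of its block agree with the forbidden word. No banned triple agrees with $\mathrm{val}$.

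Map $\mathcal A^v$ and its names onto $\mathcal A$ if $\mathrm{val}(v)=1$, and onto $\mathcal A'$ otherwise. This sends $\bigcup_vF^v_{1-\mathrm{val}(v)}$ into $F_0\cup F_1'$. By Lemma 1, that union is falsified by a model of $\mathcal O$ and $\bigcup_v\mathcal A^v$. Interpret the fresh roles in this model exactly as asserted. For a cell $v$, the formula $p_b(v)$ can then hold only if $b=\mathrm{val}(v)$. So $\mathsf{Blocked}(e)$ is false. The ABox is thus consistent and the write succeeds, which proves the claim.

**Simulation.** Fix a deterministic Turing machine for an ExpSpace-complete language. On a given input, its configurations are words of length $2^n$, with $n$ polynomial in the input length. Each symbol of the next configuration depends on at most three adjacent symbols. Encode pairs (position, symbol) as words in $\{0,1\}^m$, with $m=n+O(1)$.

The process first writes all pairs of the initial configuration on a block. In each round, it chooses a new block and, for $i=0,\dots,2^n-1$, does the following:

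1. It guesses a symbol $s_i$.
2. It forbids $(i,s)$ on the old block, for all $s\ne s_i$.
3. It writes on the new block those pairs of the next configuration that have just become determined.

At the end of a round, it raises an error flag if the guessed configuration was accepting. Otherwise the new block replaces the old one. The process stores two blocks, a binary counter and constantly many symbols, so it can be constructed in polynomial time.

By Claim 1, every guess in a completed round is the symbol that was written. So an error implies acceptance. If the machine accepts, the correct guesses meet the hypotheses of Claim 2, so an error is reachable. Since ExpSpace is closed under complement, safety is ExpSpace-hard. ∎

#### Proof of Theorem 10, Point 3

For each global type $\theta$, fix a realisation $\bar p$ and put $E=\{\bar u:\mathfrak M\models\eta(\bar p,\bar u)\}^2$. Let $\pi_0,\pi_1$ be the two projections on $E$, both assigning $\bar p$ to $\bar z$. Let $\mathcal P_\theta$ be the definable ABox over $\mathrm{ind}(\mathcal O)\uplus E$ that contains:

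- the $\Sigma$-assertions whose translations hold under both projections;
- for $b\in\{0,1\}$, the $b$-marker assertions whose translations hold under $\pi_b$.

We show that $\mathcal D$ branches iff $\mathrm{Sum}_{\mathrm{ind}(\mathcal O)}(\mathcal P_\theta)=\emptyset$ for some $\theta$. Lemma 14 then decides branching. For an ABox $\mathcal B$, let $\mathcal B_{[b]}$ result from deleting its $(1-b)$-marker assertions.

If the summary is empty, then some finite $\mathcal B\subseteq\mathcal P_\theta$ is inconsistent with $\mathcal O^+$. Using $\pi_0$ on unprimed names and $\pi_1$ on primed ones gives a solution of $\mathcal B_{[0]}\cup\mathcal B_{[1]}'$. By (†), the $\Sigma$-part of $\mathcal B$ and the sets $F_0(\mathcal B),F_1(\mathcal B)$ witness branching.

Conversely, let $\mathcal A,F_0,F_1$ witness branching, and put
$$\mathcal B=\mathcal A\cup\bigcup_{\alpha\in F_0}\mathcal B^0_\alpha\cup\bigcup_{\alpha\in F_1}\mathcal B^1_\alpha.$$
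By (†), $\mathcal B$ is inconsistent with $\mathcal O^+$, while $\mathcal B_{[0]}\cup\mathcal B'_{[1]}$ has a solution $g$ defined on all names of $\mathcal B\cup\mathcal B'$. Let $\theta$ be its global type. After applying an automorphism, $g(\bar z)=\bar p$. Sending each name $a\notin\mathrm{ind}(\mathcal O)$ of $\mathcal B$ to $(g(\bar x_a),g(\bar x_{a'}))$ maps $\mathcal B$ into $\mathcal P_\theta$. By (2), the summary of $\mathcal P_\theta$ is empty. ∎

#### Proofs of Corollaries 11 and 12

Corollary 11 follows from Theorem 10, according to whether some setting with ontology $\mathcal O$ branches.

For Corollary 12, take the product of the SAS with a Büchi automaton for the negated formula [20]. Its states and transitions are described by polynomially many bits and a condition of polynomial size. We must decide whether some run visits an accepting state infinitely often.

Over a fixed ABox $\mathcal A$, permuting the names outside $N\cup\mathrm{ind}(\mathcal A)$ preserves all conditions. An infinite run can therefore be renamed, step by step, to use at most $2|\bar x|+|\bar y|$ such names. So an accepting run exists iff some run visits the same accepting state twice. A process can guess this state, store it in a second copy of its variables, and raise an error when it recurs.

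This is a polynomial reduction to safety over the same setting. Conversely, safety is the LTL property $\mathbf G\neg\nu$ once an idle transition is added. ∎
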